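# Midpoint Classifiers Attain the Optimal Rate $d/k^2$ for Time-independent Guidance

Claude

*Autonomous unpublished manuscript*

## Abstract

A diffusion model can be guided toward a class by switching among $k$ **time-independent** classifiers, each trained at one noise level. The known total variation bound for this sampler is $\mathcal O(1/k)$. It assumes regularity in both space and time, and its constant grows like $e^{T^2/2}$ in the horizon $T$. We show that training each classifier at the **midpoint** of its time block, on a graded grid, gives the rate $\mathcal O(d/k^2)$ in dimension $d$. The result holds for every data distribution with second moment $\mathcal O(d)$. Its constant is independent of $T$ and polylogarithmic in the class probability and the early-stopping time. We also prove that, at any fixed horizon, no schedule with $k$ classifiers beats $d/k^2$, even if it is tuned to the data, and that the endpoint schedules used previously cannot beat $\sqrt d/k$.

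## 1 Introduction

Diffusion models (Ho et al., 2020; Song et al., 2021) generate data by reversing a process that adds Gaussian noise. Classifier guidance (Dhariwal & Nichol, 2021) makes such a model conditional by adding $\nabla\log p_t(y\mid x)$ to its score. This requires a classifier at every noise level $t$.

The paper *Analyzing Time-independent Classifiers for Conditional Generation* (Anonymous, n.d.) replaces this family by $k$ classifiers, each used throughout one block of time. Its convergence theorem (Theorems 3.5 and B.2 there) gives

$$\mathsf{TV}^2\le \frac{A^2T^3}{3k^2}\Big((4LdT^2+2dT)e^{T^2}+\mathfrak m_2^2\Big).$$

Here $\mathfrak m_2^2$ is the conditional second moment, the conditional scores are assumed $L$-Lipschitz, and the guidance is assumed to satisfy $|\partial_t\nabla\log p_t(y\mid x)|\le A|x|$. The last assumption postulates that guidance changes slowly. The theorem therefore leaves open how many classifiers general data require, and whether $1/k$ is the right rate.

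In this paper, we answer both questions. We keep the same sampler, with one classifier active at a time and guidance scale one, and change only the schedule. Our contributions are as follows.

(i) **A second-order bound without regularity assumptions.** With early stopping at time $\delta$, a class of probability $\pi$ is sampled with error
$$\mathsf{TV}\le C\,\frac{D\log^7(e/\pi)\log^3(e/\delta)}{k^2},$$
where $D$ is $d$ plus the conditional and unconditional second moments. On average over labels, the factor involving $\pi$ disappears. Each classifier needs to be accurate only at its own noise level.

(ii) **A faster rate in the original setting.** Under the earlier assumptions and a finite unconditional second moment, the error to the clean conditional law is $\mathcal O(\log^3k/k^2)$.

(iii) **Matching lower bounds.** For Gaussian data with a suitable label, every $k$-classifier schedule has error at least $c_T\min(1,d/k^2)$. Schedules with short blocks and endpoint classifiers have error at least $c_T\min(1,\sqrt d/k)$.

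Thus, for fixed $T$ and $\delta$, this sampler needs $\Theta(\sqrt{d/\epsilon})$ classifiers in the worst case to reach a small average error $\epsilon$.

## 2 Related Works

**Diffusion Model.** Most convergence proofs compare path laws through Girsanov's theorem and Pinsker's inequality (Chen et al., 2023). Benton et al. (2024) obtained nearly linear dimension dependence under a second-moment assumption by using martingale identities for the score. We apply the same principle to time derivatives of the density. Giapitzakis et al. (2026) bound the error in a test function by an adjoint term plus a quadratic remainder. Our Lemma A.3 is a signed form of their estimate, and the sign lets us exploit cancellation. Such cancellation is classical in weak error analysis (Talay & Tubaro, 1990).

The number of noise levels has recently been studied for general score-based algorithms. Xun & Price (2026) prove an $\widetilde\Omega(\sqrt d)$ lower bound with inexact scores. For smoothed data on a cube, Wang & Zhang (2026) use $\mathcal O(\sqrt d\log^{5/2}(d/\epsilon)+\log^3(d/\epsilon))$ levels. They observe that likelihoods at nearby levels are comparable at typical points, a fact we also use, and they fit polynomials across levels. Chen et al. (2026) obtain $\widetilde{\mathcal O}(\sqrt d)$ score evaluations under a second-moment assumption.

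These two algorithms also control computation, which we do not, and they need fewer levels than ours at high accuracy. Neither is a switching sampler, so they neither imply our upper bound nor contradict our lower bound. At constant accuracy and fixed $\delta$, our count is $\mathcal O(\sqrt d)$ with no logarithmic factor, even if the unconditional score is restricted to the same levels (Remark 1).

**Conditional Generation.** Go et al. (2023) assign different guidance networks to different noise ranges. Sahu et al. (2026) relate the cross-entropy of a classifier to its guidance error, with a classifier at every sampling step. The closest work is Anonymous (n.d.), which supplies our sampler and our question. Its $1/k$ bound is the best that we know of for this sampler.

## 3 Investigation of the Number of Classifiers

### 3.1 Preliminaries

**Diffusion model.** Let $X_0\in\mathbb R^d$ be a data point with label $Y$ in a standard Borel space. The forward process is $dX_t=-X_t\,dt+\sqrt2\,dB_t$. Write $p_t$ for the density of $X_t$ and $q_t=p_t(\cdot\mid y)$ for its density given $Y=y$. We suppress $y$ in the notation.

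**Classifier guidance.** The guidance at level $t$ is
$$g_t=\nabla\log p_t(y\mid\cdot)=\nabla\log q_t-\nabla\log p_t .$$
Given $Y=y$, the reversal $\bar X_s=X_{T-s}$ solves (Haussmann & Pardoux, 1986)

$$d\bar X_s=\big(\bar X_s+2\nabla\log p_{T-s}(\bar X_s)+2g_{T-s}(\bar X_s)\big)ds+\sqrt2\,d\bar B_s,\qquad \bar X_0\sim q_T. \tag{1}$$

A *$k$-classifier schedule* is a measurable map $\tau:[\delta,T]\to[0,T]$ with at most $k$ values. It defines the sampler

$$d\tilde X_s=\big(\tilde X_s+2\nabla\log p_{T-s}(\tilde X_s)+2g_{\tau(T-s)}(\tilde X_s)\big)ds+\sqrt2\,d\bar B_s,\qquad \tilde X_0\sim q_T. \tag{2}$$

Let $\tilde q_\delta$ be the law of $\tilde X_{T-\delta}$. Equation (10) of Anonymous (n.d.) is the case of equal blocks, each using the classifier from its noisier endpoint.

### 3.2 Midpoint Classifier Guidance

We divide time into windows and each window into equal blocks. The blocks shrink near the stopping time and grow at high noise. The schedule does not depend on the data.

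> **Algorithm 1: Graded midpoint schedule**
>
> **Input:** $\delta\in(0,1]$, $T\ge2$, and an integer $n\ge2$.
>
> 1. Set $a_0=\delta$ and $a_1=\delta+\delta/n^2$. The window $[a_0,a_1]$ is one block.
> 2. For $j\ge1$, while $a_j<T$, set
> $$\ell_j=\min(a_j-\delta,1),\quad \lambda_j=\min(a_j,1),\quad a_{j+1}=\min(a_j+\ell_j,T).$$
> 3. Split $[a_j,a_{j+1}]$ into $4\lceil n\theta_j\rceil$ equal blocks, where $\theta_j=(\ell_j/\lambda_j)^{1/3}(1+a_j)^{-4/3}$.
> 4. On each block $I$, let $\tau(t)$ be its midpoint $\tau_I$.
>
> Given a budget $k$, use the largest $n$ that produces at most $k$ blocks. If there is none, use a single block.

**Theorem 3.1 (Informal).** *If the data have a finite second moment, then Algorithm 1 achieves*
$$\mathsf{TV}(q_\delta,\tilde q_\delta)\le C\,\frac{D\log^7(e/\pi)\log^3(e/\delta)}{k^2}$$
*for every class of probability $\pi$. With $T=2\log k$, the same bound holds when the sampler starts from $\mathcal N(0,I)$.*

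Theorem A.1 gives the formal statement, including learned scores and classifiers. Corollary A.2 treats the clean target $q_0$.

The proof has three parts. First, we expand the Girsanov density. The error in a test function is a term linear in $g_{\tau(t)}-g_t$, plus a remainder bounded by the path KL divergence itself rather than its square root. Second, the midpoint cancels the leading part of the linear term on each block. Third, the remaining terms involve time derivatives of the guidance and of the propagated test function. These are controlled by quadratic variations of martingales whose terminal values come from the Gaussian kernel. This replaces the regularity assumptions.

### 3.3 Limits of Switching among Classifiers

One might hope for a higher order by tuning the levels or switching among them rapidly. The next theorem rules this out.

**Theorem 3.2 (Informal).** *In every sufficiently large dimension there is a labeled Gaussian distribution on which every $k$-classifier schedule has average error at least $c_T\min(1,d/k^2)$. If the blocks have length at most $d^{-1/2}$ and all use the same endpoint, the error is at least $c_T\min(1,\sqrt d/k)$.*

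The formal statement and proof are in Appendix B. We construct two kinds of oscillating classifier with identical amplitudes. The phase of the first moves at speed of order $\sqrt d$ as the noise changes, whereas the coordinate contributions to the phase of the second cancel. Subtracting their errors removes all terms that a schedule could tune away. What remains is at least a constant times $\int\min(1,d(\tau(t)-t)^2)\,dt$.

The same example has path KL divergence at least of order $\min(1,d/k^2)$. Pinsker's inequality on path space therefore cannot prove Theorem 3.1.

## 4 Conclusion

Guidance by $k$ time-independent classifiers has optimal worst-case error of order $\min(1,d/k^2)$ at fixed horizon and stopping time, and a data-independent midpoint schedule attains it. Like the theorem it improves, our analysis concerns the continuous-time sampler with guidance scale one. We do not claim that the logarithmic powers are optimal, and the constant in our lower bound depends on $T$.

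## References

Anonymous. Analyzing time-independent classifiers for conditional generation. Manuscript under double-blind review, n.d.

J. Benton, V. De Bortoli, A. Doucet, and G. Deligiannidis. Nearly $d$-linear convergence bounds for diffusion models via stochastic localization. *ICLR*, 2024.

F. Chen, S. Chen, S. Chewi, J. Lu, L. Wang, and M. S. Zhang. Settling the query complexity of diffusion model sampling. arXiv:2612.31494, 2026.

S. Chen, S. Chewi, J. Li, Y. Li, A. Salim, and A. Zhang. Sampling is as easy as learning the score. *ICLR*, 2023.

C. Dellacherie and P.-A. Meyer. *Probabilities and Potential B*. North-Holland, 1982.

P. Dhariwal and A. Nichol. Diffusion models beat GANs on image synthesis. *NeurIPS*, 2021.

G. Giapitzakis, A. Moitra, A. Risteski, and D. Rohatgi. Error accumulation in reverse diffusion with an imperfect score: beyond path-space analyses. arXiv:2611.23617, 2026.

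H. Go, Y. Lee, J.-Y. Kim, S. Lee, M. Jeong, H. S. Lee, and S. Choi. Towards practical plug-and-play diffusion models. *CVPR*, 2023.

U. G. Haussmann and E. Pardoux. Time reversal of diffusions. *Annals of Probability*, 1986.

J. Ho, A. Jain, and P. Abbeel. Denoising diffusion probabilistic models. *NeurIPS*, 2020.

I. Karatzas and S. Shreve. *Brownian Motion and Stochastic Calculus*. Springer, 1991.

Y. Polyanskiy and Y. Wu. Wasserstein continuity of entropy and outer bounds for interference channels. *IEEE Transactions on Information Theory*, 2016.

S. Sahu, A. Banerjee, and Y. Wu. Provably reliable classifier guidance via cross-entropy control. arXiv:2601.21200, 2026.

Y. Song, J. Sohl-Dickstein, D. P. Kingma, A. Kumar, S. Ermon, and B. Poole. Score-based generative modeling through stochastic differential equations. *ICLR*, 2021.

D. Talay and L. Tubaro. Expansion of the global error for numerical schemes solving stochastic differential equations. *Stochastic Analysis and Applications*, 1990.

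S. Wang and X. Zhang. Score accuracy and the query complexity of diffusion sampling. arXiv:2612.27482, 2026.

Z. Xun and E. Price. Query lower bounds for diffusion sampling. arXiv:2604.10857, 2026.

## A Proof of the Upper Bound

Throughout, $C$ and $c$ are positive absolute constants. A dot denotes the derivative in $t$ at fixed $x$.

### A.1 Formal Statements

**Assumption 1.** $\mathbb E|X_0|^2<\infty$.

Fix a measurable set $S$ of labels with $\pi=\mathbb P(Y\in S)>0$, and write $\mathbb E_S=\mathbb E[\,\cdot\mid Y\in S]$. Put
$$D=d+\mathbb E|X_0|^2+\mathbb E_S|X_0|^2,\qquad \Lambda=\log(e/\pi),\qquad H=\log(e/\delta).$$
Taking $S=\{y\}$ gives one class. Taking all labels gives the average error, with $\Lambda=1$.

We allow (2) to use estimates $\hat s_t$ of $\nabla\log p_t$ and $\hat g_I$ of $g_{\tau_I}$. They are measurable and, for each label, have linear growth in $x$ uniformly in $t$. The growth constants do not enter the bounds. Their error is
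$$\varepsilon^2=\mathbb E_S\Big[\int_\delta^T|\hat s_t-\nabla\log p_t|^2(X_t)\,dt+\sum_I|I|\,|\hat g_I-g_{\tau_I}|^2(X_{\tau_I})\Big].$$

**Theorem A.1 (Formal).** *Under Assumption 1, let $0<\delta\le1$, $T\ge2$ and $k\ge8T$. Algorithm 1 uses at most $k$ classifiers and satisfies*
$$\mathbb E_S\,\mathsf{TV}(q_\delta,\tilde q_\delta)\le C\Big(\frac{D\Lambda^7H^3}{k^2}+\varepsilon\Big).$$
*Starting from $\mathcal N(0,I)$ adds at most $\sqrt D\,e^{-T}$.*

**Corollary A.2.** *Let $S=\{y\}$, $\varepsilon=0$, $T\ge2$ and $k\ge8T+1$. Suppose that Assumption 1 holds and $\|\nabla^2\log q_t\|_{\rm op}\le L$ on $[0,T]$, with $L\ge1$.*

*(a) Stopping at $\delta=1/(Lk^2)$ gives $\mathsf{TV}(q_0,\tilde q_\delta)\le CD\Lambda^7\log^3(Lk)/k^2$.*

*(b) If also $|\dot g_t(x)|\le A|x|$, there is a $k$-classifier schedule on $[0,T]$ with $\mathsf{TV}(q_0,\tilde q_0)\le CD\Lambda^7\log^3((1+A)k)/k^2$.*

We use three standard facts.

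* The score of $U+\mathcal N(0,\sigma^2I)$, with independent noise, has norm at most $(3|x|+4\mathbb E|U|)/\sigma^2$ (Polyanskiy & Wu, 2016). Hence all our drifts have linear growth on $[\delta,T]$.
* An SDE with noise $\sqrt2\,dB$ and measurable drift of linear growth has a unique weak solution. Two such solutions with the same initial law have equivalent path laws, related by Girsanov's formula (Karatzas & Shreve, 1991, Sections 3.5 and 5.3).
* If a continuous martingale $N$ consists of conditional expectations of $\xi$, then for $r\ge1$,
$$\big\|\sup N^2\big\|_r\le4\|\xi^2\|_r,\qquad \|\langle N\rangle\|_r\le r\|\xi^2\|_r . \tag{3}$$
These are the Doob and Garsia–Neveu inequalities (Dellacherie & Meyer, 1982, Chapter VI).

### A.2 Girsanov's Theorem and Linearization

Fix $y$ and let $P$ be the path law of (1) until time $T-\delta$. For a measurable field $e_t(x)$ of linear growth, let $P^e$ be the law with $2e_t$ added to the drift at level $t$. For measurable $f:\mathbb R^d\to[0,1]$, define
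$$u_t(x)=\mathbb E[f(X_\delta)\mid X_t=x,Y=y],\qquad \phi_t=q_t\nabla u_t,$$
$$\mathcal K(e)=\int_\delta^T\!\!\int q_t|e_t|^2\,dx\,dt,\qquad \mathcal L_f(e)=2\int_\delta^T\!\!\int e_t\cdot\phi_t\,dx\,dt .$$

The next lemma is a signed form of the adjoint estimate of Giapitzakis et al. (2026). We prove it in the generality needed here.

**Lemma A.3.** *If $\mathcal K(e)<\infty$, then*
$$\big|\mathbb E_{P^e}f(X_\delta)-\mathbb E_Pf(X_\delta)-\mathcal L_f(e)\big|\le\mathcal K(e),\qquad |\mathcal L_f(e)|\le\sqrt{\mathcal K(e)}.$$
*Moreover, $P^e(E)\le2P(E)+2\mathcal K(e)$ for every path event $E$.*

*Proof.* Write $dP^e/dP=\exp J$, where $J=N-\langle N\rangle/2$ and $N=\sqrt2\int e\cdot d\bar B$. Then
$$\exp J-1=N+(\exp J-1-J)-\langle N\rangle/2 .$$
Both $\exp J-1-J$ and $\langle N\rangle/2$ are nonnegative with $P$-mean $\mathcal K(e)$. After multiplication by $f(X_\delta)$, their means differ by at most $\mathcal K(e)$.

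In reverse time, $u_t(X_t)$ is a martingale with differential $\sqrt2\,\nabla u_t\cdot d\bar B$, and it converges to $f(X_\delta)$. Itô's isometry gives $\mathbb E_P[f(X_\delta)N]=\mathcal L_f(e)$ and $2\iint q_t|\nabla u_t|^2\le1/4$. This proves the first claim, and Cauchy–Schwarz gives the second.

Finally, $\exp J\le2+2(\exp(J/2)-1)^2$, and
$$\mathbb E_P(\exp(J/2)-1)^2=2-2\mathbb E_P\exp(J/2)\le-\mathbb E_PJ=\mathcal K(e).\qquad\square$$

### A.3 Time Derivatives as Martingales

Let $K_t(x_0,x)$ be the density of $\mathcal N(e^{-t}x_0,\sigma_t^2I)$, where $\sigma_t^2=1-e^{-2t}$. Put $z=(x-e^{-t}x_0)/\sigma_t$ and $\gamma=(e^{2t}-1)^{-1}\le Ce^{-2t}/\min(t,1)$. Since $\dot z=\sqrt\gamma\,x_0-\gamma z$ and $\dot\gamma=-2\gamma(1+\gamma)$,

$$\begin{aligned}
\dot K_t/K_t&=\gamma(|z|^2-d)-\sqrt\gamma\,\langle x_0,z\rangle,\\
\ddot K_t/K_t-(\dot K_t/K_t)^2&=-2\gamma(1+\gamma)(|z|^2-d)-2\gamma^2|z|^2+\sqrt\gamma(1+4\gamma)\langle x_0,z\rangle-\gamma|x_0|^2 .
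\end{aligned}\tag{4}$$

Fix a window $[a,b]\subset[\delta,T]$ with $b-a\le1$, and put
$$\lambda=\min(a,1),\qquad \ell=\min(a-\delta,1),\qquad V=d+|X_b|^2 .$$
Let $\rho$ stand for either $p$ or $q$. For $\rho=p$, let $\mathcal F_t=\sigma(X_s:s\ge t)$; for $\rho=q$, include $Y$ in $\mathcal F_t$. Differentiating the Chapman–Kolmogorov identity and applying Bayes' rule gives, for $t\ge a$ and $s>-a$,

$$\frac{\partial_t^m\rho_{t+s}(X_t)}{\rho_t(X_t)}=\mathbb E\Big[\frac{\partial_a^mK_{a+s}(X_0,X_a)}{K_a(X_0,X_a)}\,\Big|\,\mathcal F_t\Big]. \tag{5}$$

Differentiation under the data integral is valid because derivatives of $K_t(x_0,x)$ are bounded in $x_0$, locally uniformly in $t>0$ and $x$.

In particular, with $M^{(m)}_t=\partial_t^m\rho_t/\rho_t$, the process $M_t^{(m)}(X_t)$ is a continuous martingale in reverse time. Its quadratic variation is $2\int|\nabla M^{(m)}_t|^2(X_t)\,dt$.

**Lemma A.4.** *For $\rho\in\{p,q\}$,*
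$$\mathbb E_S\int_a^b|\nabla\partial_t\log\rho_t|^2(X_t)\,dt\le \frac{CD\Lambda^3e^{-a/\Lambda}}{\lambda^2}, \tag{6}$$
$$\mathbb E_S\Big[\frac1V\int_a^b|\nabla\partial_t^2\log\rho_t|^2(X_t)\,dt\Big]\le \frac{CD\Lambda^5e^{-a/\Lambda}}{\lambda^4}. \tag{7}$$
*The same bounds therefore hold for $\dot g_t$ and $\ddot g_t$, respectively.*

*Proof.* Let $\xi_m=(\partial_a^mK_a/K_a)(X_0,X_a)$ and $\Theta=\lambda^2(\xi_1^2+|\xi_2|)$. Write $X_a=e^{-a}X_0+\sigma_aZ$ and $X_b=e^{-b}X_0+\sigma_bZ'$. Define
$$\zeta=1+\frac{\big||Z|^2-d\big|}{\sqrt d}+\frac{\langle X_0,Z\rangle^2}{|X_0|^2}+\frac{|Z'|^2}{d},$$
with the third term equal to zero if $X_0=0$. Given $X_0$, each of $Z,Z'$ is standard Gaussian. Hence $\mathbb E[\zeta^r\mid X_0]\le(Cr)^r$ for $r\ge1$. By (4),
$$\Theta\le C\big(e^{-2a}d\,\zeta^2+e^{-2a}|X_0|^2\zeta+e^{-a}|X_0|\zeta\big).$$
Since $b-a\le1$, we have $e^{-2a}|X_0|^2\le C(|X_b|^2+|Z'|^2)\le CV\zeta$. Consequently,
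$$\Theta\le CV\zeta^2\qquad\text{and}\qquad\Theta\le Ce^{-a}(d+|X_0|^2)\zeta^2 .$$

Introduce the norm $\|U\|_{r,V}=(\mathbb E[V|U|^r]/D)^{1/r}$. In $\mathbb E[\Theta(\Theta/V)^{r-1}]$, apply the second bound to $\Theta$ and the first to $\Theta/V$. This gives
$$\|\Theta/V\|_{r,V}\le Cr^2e^{-a/r},\qquad r\ge1 .$$

The variable $V$ is known at time $b$, when the reverse process enters the window. Weighting the probability measure by $V$ therefore preserves conditional expectations given $\mathcal F_t$ for $t\le b$. So (3) applies in the weighted norm to
$$N^{(m)}_t=\lambda^mV^{-m/2}M^{(m)}_t(X_t)=\mathbb E[\lambda^mV^{-m/2}\xi_m\mid\mathcal F_t],\qquad m=1,2 .$$
The square of the variable inside this expectation is at most $(\Theta/V)^m$. Using Cauchy–Schwarz for the product below, we obtain
$$\|\langle N^{(1)}\rangle\|_{r,V}\le Cr^3e^{-a/r},\qquad
\Big\|\langle N^{(2)}\rangle+\sup|N^{(1)}|^2\langle N^{(1)}\rangle\Big\|_{r,V}\le Cr^5e^{-a/r}.$$

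Because $\mathbb E_SV\le2D$, Hölder's inequality gives, for $U\ge0$,
$$\mathbb E_S[VU]\le\pi^{-1}(\mathbb E[VU^r])^{1/r}(\pi\,\mathbb E_SV)^{1-1/r}\le2D\pi^{-1/r}\|U\|_{r,V}.$$
Take $r=\Lambda$, so that $\pi^{-1/r}\le e$. The claims now follow from
$$\nabla\partial_t\log\rho=\nabla M^{(1)},\qquad \nabla\partial_t^2\log\rho=\nabla M^{(2)}-2M^{(1)}\nabla M^{(1)}.\qquad\square$$

**Lemma A.5.** *If $a>\delta$, then for any $[0,1]$-valued $f$, which may depend measurably on the label,*
$$\mathbb E_S\int_a^b\!\!\int\frac{|\dot\phi_t|^2}{q_t}\le\frac{CD}{\ell^2},\qquad \mathbb E_S\Big[V\int_a^b|\nabla u_t|^2(X_t)\,dt\Big]\le\frac D4 .$$

*Proof.* Put $w_t=q_tu_t=\int f(z)q_\delta(z)K_{t-\delta}(z,\cdot)\,dz$. Differentiating $\phi=\nabla w-w\nabla\log q$ gives
$$\dot\phi_t/q_t=\nabla(\dot w_t/q_t)-u_t\nabla(\dot q_t/q_t).$$
As in (5), $(\dot w_t/q_t)(X_t)$ is the conditional expectation of $f(X_\delta)(\dot K_{a-\delta}/K_{a-\delta})(X_\delta,X_a)$, and $(\dot q_t/q_t)(X_t)$ is that of $\xi_1$. By (4), both variables have $\mathbb E_S$-second moment at most $CD/\ell^2$. Itô's isometry proves the first bound.

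Given $(X_b,Y)$, the variance of $u_a(X_a)$ is at most $1/4$. The conditional mean of $\int_a^b|\nabla u_t|^2(X_t)\,dt$ is therefore at most $1/8$, which proves the second bound. $\square$

### A.4 Comparing Densities within a Block

For a block $I$, define the label-dependent set
$$G_I=\Big\{x:\max_{t\in I}q_t(x)\le3\min_{t\in I}q_t(x)\Big\}.$$
Let $I(t)$ be the block containing $t$.

**Lemma A.6.** *Suppose $[a,b]$ is divided into blocks of length $h\le\lambda/4$. Let $E_{a,b}$ be the event that $X_t\notin G_{I(t)}$ for a set of $t\in[a,b]$ of positive measure. Then*
$$\mathbb E_SP(E_{a,b})\le CDe^{-2a}h^2/\lambda^2 .$$

*Proof.* Define
$$\Xi=\int_{-h}^h\frac{|\dot K_{a+s}(X_0,X_a)|}{K_a(X_0,X_a)}\,ds .$$
By (5), $\sup_{|s|\le h}|q_{t+s}(X_t)/q_t(X_t)-1|\le\mathbb E[\Xi\mid\mathcal F_t]$. If the right side is at most $1/2$, then $X_t\in G_{I(t)}$. Doob's maximal inequality thus gives
$$P(E_{a,b})\le4\,\mathbb E[(\Xi-1/4)_+\mid Y=y].$$
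Condition on $X_0=x_0$ and put $\beta^2=e^{-2a}h^2(d+|x_0|^2)/\lambda^2$. It suffices to show that the conditional mean of $(\Xi-1/4)_+$ is at most $C\beta^2$.

For $|s|\le h$, equation (4) bounds the $L^4(K_{a+s})$ norm of $\dot K_{a+s}/K_{a+s}$ by $C\beta/h$. Hence $\mathbb E[\Xi\mid x_0]\le C\beta$, which settles the case $\beta\ge1$.

Suppose $\beta<1$, and put $\eta=\sigma_{a+s}^2/\sigma_a^2-1$. Concavity of $t\mapsto\sigma_t^2$ gives $|\eta|\le h/a\le1/4$. Also $|\eta|\le Ce^{-2a}h/\lambda$. A Gaussian integral yields
$$\int\frac{K_{a+s}^3}{K_a^2}=(1-3\eta^2-2\eta^3)^{-d/2}\exp\Big(\frac{3(e^{-a-s}-e^{-a})^2|x_0|^2}{\sigma_a^2(1-2\eta)}\Big)\le e^{C\beta^2}\le C .$$
Two applications of Cauchy–Schwarz now give
$$\mathbb E[\Xi^2\mid x_0]\le2h\int_{-h}^h\Big(\int\frac{\dot K_{a+s}^4}{K_{a+s}^3}\Big)^{1/2}\Big(\int\frac{K_{a+s}^3}{K_a^2}\Big)^{1/2}ds\le C\beta^2 .$$
Since $(\Xi-1/4)_+\le\Xi^2$, the proof is complete. $\square$

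**Lemma A.7.** *Let $I\subset[\delta,T]$ have length $h$ and midpoint $\tau$. At every $x\in G_I$,*
$$\int_Iq_t|g_\tau-g_t|^2dt\le3h^2\int_Iq_t|\dot g_t|^2dt . \tag{8}$$
*If $\delta\notin I$, then also*
$$\Big|\int_I(g_\tau-g_t)\cdot\phi_t\,dt\Big|\le h^2\int_I|\ddot g_t||\phi_t|\,dt+3h^2\Big(\int_Iq_t|\dot g_t|^2dt\Big)^{1/2}\Big(\int_I\frac{|\dot\phi_t|^2}{q_t}dt\Big)^{1/2}. \tag{9}$$

*Proof.* Inequality (8) follows from $|g_\tau-g_t|^2\le h\int_I|\dot g_s|^2ds$ and $q_t\le3q_s$.

For (9), put $F(s)=\dot g_s\cdot\phi_s$. Since $\int_I(\tau-t)\,dt=0$,
$$\int_I(g_\tau-g_t)\cdot\phi_t\,dt=\int_I\int_t^\tau\Big[F(s)-F(\tau)+\dot g_s\cdot(\phi_t-\phi_s)\Big]ds\,dt .$$
Its absolute value is at most
$$h^2\int_I\big(|\ddot g||\phi|+|\dot g||\dot\phi|\big)+h\int_I|\dot g|\int_I|\dot\phi| .$$
Apply Cauchy–Schwarz with weight $q_t$ to the terms containing $\dot\phi$. The last term costs a factor $\sqrt3$ because $x\in G_I$, and $1+\sqrt3\le3$. $\square$

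### A.5 Upper Bound of Total Variation

*Proof of Theorem A.1.*

**Step 1: counting blocks.** The lengths $\ell_j$ double until they reach one. Over windows with $\ell_j<\delta$, we have $\theta_j\le(\ell_j/\delta)^{1/3}$, which has a bounded geometric sum. There are at most $CH$ windows with $\delta\le\ell_j<1$. The remaining windows contribute at most $\sum_{i\ge1}i^{-4/3}$. Hence
$$\sum_{j\ge1}\theta_j\le CH .$$
There are at most $2+\log_2(n^2/\delta)+T$ windows, and thus at most $C_0nH+4T$ blocks. If $k<4C_0H$, the theorem is trivial for large $C$. Otherwise $k\ge8T$ ensures that the algorithm selects $n\ge\lfloor k/(2C_0H)\rfloor\ge ck/H$. In every window, the block length is at most $\lambda/4$. We may also assume $\varepsilon\le1$.

**Step 2: localization.** Set $e=e'+e''$, where
$$e'_t=\mathbf 1_{G_{I(t)}}(g_{\tau(t)}-g_t),\qquad e''_t=\mathbf 1_{G_{I(t)}}\big(\hat s_t-\nabla\log p_t+\hat g_{I(t)}-g_{\tau(t)}\big).$$
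Let $E$ be the union of the events $E_{a_j,a_{j+1}}$. Outside $E$, the Girsanov densities of the sampler and of $P^e$ agree. Their total variation distance is therefore at most $P^e(E)$.

Choose $f$, measurably in $y$, to attain the total variation distance between the terminal laws of $P^e$ and $P$. Lemma A.3 gives
$$\mathsf{TV}(q_\delta,\tilde q_\delta)\le2P(E)+6\mathcal K(e')+|\mathcal L_f(e')|+6\mathcal K(e'')+\sqrt{\mathcal K(e'')}. \tag{10}$$
On $G_I$ we have $q_t\le3q_{\tau_I}$, so $\mathbb E_S\mathcal K(e'')\le6\varepsilon^2$. The last two terms thus contribute at most $C\varepsilon$. We bound the first three window by window.

**Step 3: the first window.** Here $h/\lambda=n^{-2}$. By Lemma A.6, (8) and (6), the contributions to $\mathbb E_SP(E)$ and $\mathbb E_S\mathcal K(e')$ are at most $CD\Lambda^3n^{-4}$. By the bound $|\mathcal L_f|\le\sqrt{\mathcal K}$, the contribution to the linear term is at most $CD\Lambda^3n^{-2}$.

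**Step 4: the other windows.** Drop the index $j$. The same estimates bound the contributions to $\mathbb E_SP(E)$ and $\mathbb E_S\mathcal K(e')$ by $CD\Lambda^3e^{-a/\Lambda}h^2/\lambda^2$.

For the linear term, integrate (9) over $G_I$ and sum over the blocks. By Cauchy–Schwarz, (7) and Lemma A.5,
$$\mathbb E_S\int_a^b\!\!\int|\ddot g_t||\phi_t|\le\Big(\mathbb E_S\frac1V\int_a^b|\ddot g_t|^2(X_t)dt\Big)^{1/2}\Big(\mathbb E_SV\int_a^b|\nabla u_t|^2(X_t)dt\Big)^{1/2}\le\frac{CD\Lambda^{5/2}e^{-a/(2\Lambda)}}{\lambda^2}.$$
By (6) and Lemma A.5, the second term of (9) contributes at most $CD\Lambda^{3/2}e^{-a/(2\Lambda)}h^2/(\lambda\ell)$.

Now use $\ell\le\lambda$, $e^{-a/(2\Lambda)}\le C\Lambda^4(1+a)^{-4}$ and $h\le\ell/(n\theta)$. The total contribution of the window is at most
$$\frac{CD\Lambda^7h^2}{(1+a)^4\lambda\ell}\le\frac{CD\Lambda^7}{n^2\theta^2}\cdot\frac{\ell}{\lambda(1+a)^4}=\frac{CD\Lambda^7\theta}{n^2}.$$
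Summing over windows gives $CD\Lambda^7H/n^2\le CD\Lambda^7H^3/k^2$.

**Step 5: initialization.** Convexity of KL gives $\mathbb E_S\mathrm{KL}(q_T\|\mathcal N(0,I))\le De^{-2T}/2$. Pinsker's inequality and data processing prove the last claim. $\square$

*Proof of Corollary A.2.* (a) The Fokker–Planck equation reads
$$\dot q_t/q_t=\Delta\log q_t+|\nabla\log q_t|^2+d+x\cdot\nabla\log q_t .$$
Integration by parts gives $\int q_t|\nabla\log q_t|^2\le Ld$. Hence $\|\dot q_t\|_{L^1}\le4LD$ and $\mathsf{TV}(q_0,q_\delta)\le2LD\delta=2D/k^2$. Now apply Theorem A.1.

(b) Take $\delta=1/((1+A)k^2)$. Use Algorithm 1 with $k-1$ classifiers on $[\delta,T]$, and use $g_{\delta/2}$ on $[0,\delta]$. The two regularity assumptions give drifts of linear growth up to time zero. Starting from $q_\delta$, the path KL divergence on the last block is at most $A^2D\delta^3\le D/k^4$. By Pinsker's inequality and data processing, that block adds at most $\sqrt D/k^2$. $\square$

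*Remark 1.* Suppose the exact unconditional score is frozen at the same levels as the classifiers. The drift error is then $2(\nabla\log q_{\tau(t)}-\nabla\log q_t)$. The proof applies with $\nabla\log q_t$ in place of $g_t$ and uses Lemma A.4 only for $\rho=q$. We may therefore take $q_0$ as the data law, with a constant label. Each class then satisfies Theorem A.1 with $\Lambda=1$, using $k$ noise levels in total.

## B Proof of the Lower Bounds

Here all scores and classifiers are exact, and $c_T>0$ depends only on $T$.

**Theorem B.1 (Formal).** *There is an absolute $d_0$ with the following property. For $d\ge d_0$ and $T\ge2$, there is a pair $(X_0,Y)$ with $X_0\sim\mathcal N(0,I/2)$ such that, for every $\delta\in[0,1]$ and every $k$-classifier schedule $\tau$:*

*(a) $\mathbb E\,\mathsf{TV}(q_\delta,\tilde q_\delta)\ge c_T\min(1,d/k^2)$.*

*(b) If $\tau(t)-t$ never changes sign and $|\tau(t)-t|\le d^{-1/2}$, then $\mathbb E\,\mathsf{TV}(q_\delta,\tilde q_\delta)\ge c_T\min(1,\sqrt d/k)$.*

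*For each schedule, each bound also holds for one class of a binary label, with class probability in $[1/3,2/3]$ and conditional second moment at most $d$.*

Part (b) covers equal blocks with either endpoint whenever $k\ge T\sqrt d$.

### B.1 Construction of the Classifiers

Assume $d$ is even; an extra coordinate can be left independent of the label. Put
$$v_t=1-e^{-2t}/2,\qquad \kappa_t=e^{-t}/(2v_t),\qquad \nu_t=1/2-\kappa_t^2v_t .$$
Then $p_t=\mathcal N(0,v_tI)$, and the law of $X_0$ given $X_t=x$ is $\mathcal N(\kappa_tx,\nu_tI)$. For $\mu\in[1/2,1]$, let $\eta=\mu/\sqrt d$ and
$$\chi_t(u)=\mathbb E\big[e^{i\eta X_{0,1}^2/2}\mid X_{t,1}=u\big]=(1-i\eta\nu_t)^{-1/2}e^{\beta_tu^2/2},\qquad \beta_t=\frac{i\eta\kappa_t^2}{1-i\eta\nu_t}.$$
Define
$$\Psi^+_t(x)=\prod_{j\le d}\chi_t(x_j),\qquad \Psi^0_t(x)=\prod_{j\le d/2}\chi_t(x_j)\prod_{j>d/2}\overline{\chi_t(x_j)} .$$

A label is a triple $y=(\star,\mu,\theta)\in\{+,0\}\times[1/2,1]\times[0,2\pi)$. For a constant $\alpha\in(0,1/3]$ to be chosen, set
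$$\psi_t=\operatorname{Re}(e^{-i\theta}\Psi^\star_t),\qquad F_t=1+\alpha\psi_t .$$
Given $X_0=x$, let $Y$ have density $F_0(x)$ with respect to the uniform probability measure on labels. Then the classifier at level $t$ is $F_t$, and
$$g_t=\nabla\log F_t,\qquad q_t=p_tF_t/m_y,$$
where $m_y=\int p_0F_0$ is the marginal density of $Y$. We write $\operatorname{Av}^\star$ for the uniform average over $(\mu,\theta)$ at fixed $\star$.

Let $\omega(s,t)=\min(1,\sqrt d\,|s-t|)$ and $R(x)=1+|x|^2/d$. The formulas above give $|\Psi_t|\le1$, $|\beta_t|+|\dot\beta_t|\le C\eta$ and $|\dot\Psi_t|\le C\sqrt d\,R$. It follows that
$$|\nabla\Psi_t|\le CR,\qquad |\Psi_s-\Psi_t|+|\nabla\Psi_s-\nabla\Psi_t|\le CR^2\omega(s,t).$$
Since $g_s-g_t=\alpha\nabla(\psi_s-\psi_t)/F_s+\alpha^2(\psi_t-\psi_s)\nabla\psi_t/(F_sF_t)$, we obtain

$$|g_s-g_t|\le C\alpha R^3\omega,\qquad \big|g_s-g_t-\alpha\nabla(\psi_s-\psi_t)\big|\le C\alpha^2R^3\omega . \tag{11}$$

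Each fixed moment of $R$ under $p_t$ is bounded by an absolute constant. The drifts have linear growth on all of $[0,T]$, so Lemma A.3 also applies when $\delta=0$.

**Lemma B.2.** *Let $\Gamma^\star(s,t)=\int p_t\,\nabla\Psi^\star_s\cdot\overline{\nabla\Psi^\star_t}$. For $d\ge d_0$ and $s,t\in[0,T]$, the average over $\mu$ of $\operatorname{Re}(\Gamma^0-\Gamma^+)$ is at least $c_T\,\omega(s,t)^2$. If $|s-t|\le d^{-1/2}$, then*
$$\operatorname{sign}(t-s)\operatorname{Im}\Gamma^+(s,t)\ge c_T\,\omega(s,t).$$

*Proof.* Let $U\sim\mathcal N(0,v_t)$ and $z=\mathbb E[\chi_s(U)\overline{\chi_t(U)}]$. Gaussian integration gives
$$z^{-2}=(1-i\eta\nu_s)(1+i\eta\nu_t)\big(1-v_t(\beta_s+\bar\beta_t)\big)=1+\eta^2Q-i\eta\Delta,$$
where
$$Q=\nu_s\nu_t+v_t(\kappa_s^2\nu_t+\kappa_t^2\nu_s)\in[0,2],\qquad \Delta=\kappa_s^2(v_t-v_s).$$
It also gives $\mathbb E[\chi_s'(U)\overline{\chi_t'(U)}]=\eta^2\kappa_s^2\kappa_t^2v_tz^3$. Summing over coordinates,
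$$\Gamma^+=w\,e^{i(d/2+1)\vartheta},\qquad \Gamma^0=w\cos\vartheta,$$
with $w=\mu^2\kappa_s^2\kappa_t^2v_t|z|^{d+2}$ and $\vartheta=\arctan(\eta\Delta/(1+\eta^2Q))$. Since $\eta^2\le1/d$,
$$c\,\kappa_s^2\kappa_t^2\le w\le\kappa_s^2\kappa_t^2,\qquad (d/2+1)\vartheta=\tfrac12\mu\sqrt d\,\Delta\,(1+\mathcal O(1/d)).$$
Moreover, $\Delta$ has the sign of $t-s$, and $c_T|t-s|\le|\Delta|\le\min(1,|t-s|)$.

If $|s-t|\le d^{-1/2}$, the phase of $\Gamma^+$ has modulus between $c\sqrt d|\Delta|$ and $1$. This proves the second claim.

For the first, the inequality $1-\cos(u+v)\ge\frac12(1-\cos u)-v^2/2$ gives
$$\cos\vartheta-\cos((d/2+1)\vartheta)\ge\tfrac12\big(1-\cos(\mu\sqrt d\,\Delta/2)\big)-C\Delta^2/d .$$
The average of the first term over $\mu\in[1/2,1]$ is at least $c\min(1,d\Delta^2)$. The second term is at most $Cd^{-1}\min(1,d\Delta^2)$ in size. Multiply by $w$ and take $d_0$ large. $\square$

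### B.2 Lower Bound of Total Variation

*Proof of Theorem B.1.* Write $\mathsf{TV}_y$ for the error at label $y$, so that
$$2\,\mathbb E\,\mathsf{TV}_Y=\operatorname{Av}^+(m_y\mathsf{TV}_y)+\operatorname{Av}^0(m_y\mathsf{TV}_y).$$
Put $W_r=\int_\delta^T\omega(\tau(t),t)^r\,dt$. The times within $1/(4k)$ of a value of $\tau$ have measure at most $1/2$, whereas $T-\delta\ge1$. Hence
$$W_r\ge c\min(1,\sqrt d/k)^r,\qquad r=1,2. \tag{12}$$
Let $e_t=g_{\tau(t)}-g_t$ and $\mathcal E_y=\iint p_t|e_t|^2$. By (11), $\mathcal E_y\le C\alpha^2W_2$. Also $m_y\mathcal K(e)\le\frac43\mathcal E_y$. After rescaling $f$, Lemma A.3 shows that every bounded $f$ satisfies
$$|m_y\mathcal L_f(e)|\le(\sup f-\inf f)\big(m_y\mathsf{TV}_y+C\alpha^2W_2\big). \tag{13}$$

**Part (a).** Take $f=1/F_\delta$, whose oscillation is at most $3\alpha$. Bayes' rule gives $u_t=1/F_t$, so $m_y\phi_t=-p_tg_t$. Therefore
$$m_y\mathcal L_f(e)=-2\iint p_t\,e_t\cdot g_t=\mathcal E_y+\mathcal B_y,\qquad \mathcal B_y=\iint p_t\big(|g_t|^2-|g_{\tau(t)}|^2\big).$$

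We claim that $\operatorname{Av}^+\mathcal B_y=\operatorname{Av}^0\mathcal B_y$. Write $\Psi_s^\star=Ae^{i\varphi}$. Neither $A$ nor $|\nabla\varphi|=|\operatorname{Im}\beta_s||x|$ depends on $\star$. With $\theta'=\varphi-\theta$,
$$|g_s|^2=\alpha^2\,\frac{|\cos\theta'\,\nabla A-A\sin\theta'\,\nabla\varphi|^2}{(1+\alpha A\cos\theta')^2}.$$
The cross term is odd in $\theta'$ and averages to zero. The averages of the other terms do not depend on $\star$, which proves the claim.

Next, (11) shows that the $\theta$-average of $\int p_t|g_s-g_t|^2$ equals
$$\frac{\alpha^2}2\int p_t\big(|\nabla\Psi_s^\star|^2+|\nabla\Psi_t^\star|^2\big)-\alpha^2\operatorname{Re}\Gamma^\star(s,t)+\mathcal O(\alpha^3\omega^2).$$
The first term does not depend on $\star$. By Lemma B.2,
$$\operatorname{Av}^+\mathcal E_y-\operatorname{Av}^0\mathcal E_y\ge(c_T\alpha^2-C\alpha^3)W_2 .$$
Subtracting the two averages of $m_y\mathcal L_f(e)$ and applying (13) gives
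$$6\alpha\,\mathbb E\,\mathsf{TV}_Y\ge(c_T\alpha^2-C\alpha^3)W_2 .$$
Choose $\alpha$ small in terms of $T$, and use (12).

**Part (b).** Consider labels with $\star=+$. Let $\tilde\psi_t=\operatorname{Im}(e^{-i\theta}\Psi_t^+)$ and $f=\tilde\psi_\delta/F_\delta$, whose oscillation is at most $3$. Now $u_t=\tilde\psi_t/F_t$ and $m_y\phi_t=p_t(\nabla\tilde\psi_t-\tilde\psi_tg_t)$. By (11) and $|g_t|\le C\alpha R$,
$$m_y\mathcal L_f(e)=2\alpha\iint p_t\,\nabla(\psi_{\tau(t)}-\psi_t)\cdot\nabla\tilde\psi_t+\mathcal O(\alpha^2W_1).$$
Since $\Gamma^+(t,t)$ is real, the $\theta$-average of the main term is $-\alpha\int_\delta^T\operatorname{Im}\Gamma^+(\tau(t),t)\,dt$. By Lemma B.2, its integrand has constant sign and modulus at least $c_T\omega$. As $W_2\le W_1$, inequality (13) gives
$$6\,\mathbb E\,\mathsf{TV}_Y\ge(c_T\alpha-C\alpha^2)W_1 .$$
Decrease $\alpha$ if necessary, and use (12).

**Binary labels.** For a given schedule, some label $y$ has error at least the average. Define a binary label by $\mathbb P(Y'=1\mid X_0=x)=F_0(x)/2$, using that $y$. The class $Y'=1$ has the same $q_t$ and $g_t$, and hence the same error. Its probability lies in $[1/3,2/3]$. Finally, $q_0\le2p_0$ bounds its second moment by $d$. $\square$
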